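# Sharper Regret Bounds for Online Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the query model of Chiang and Lu, a player chooses among $N$ actions for $T$ rounds and may read $B$ bits of each loss vector before acting. An adversary may set the bits in response to the queries. Each loss has $K$ bits, and distinct losses are at least $\delta$ apart. For constant $K\ge2$ and $\delta$, we determine the optimal regret up to a constant factor, for all $N\ge2$, all $T$, and all budgets $B<(N-1)K$ except at most $K+1$ consecutive values starting at $B_0=N\lfloor K/2\rfloor$. The lower bounds assume that every $K$-bit string is a possible loss.

For even $K$, the earlier bounds $O(\sqrt{T\ln N})$, $O(\sqrt{(T\ln N)/N})$ and $O(N\ln N)$ become $O(\sqrt T)$, $O(1+\sqrt T/N)$ and $O(1)$. These hold, respectively, when $B$ is a fixed positive fraction of $B_0$, when $B=B_0-O(1)$, and when $B\ge B_0+K$. For odd $K\ge3$, regret independent of $T$ needs about $N/2$ fewer queries than was known, and a new rate $\min\{T^{1/4},N\}$ appears just above $B_0$.

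## 1 Introduction

A decision maker who faces the same choice every day can often inspect a few of the options before committing to one. The classical online learning problem leaves this possibility out. There, a player picks one of $N$ actions in each of $T$ rounds and sees the losses only afterwards. The regret is the player's total loss minus that of the best single action, and for large $T$ its optimal order is $\sqrt{T\ln N}$ [3].

Chiang and Lu [6] added a budget for inspection. In their model, losses are $K$-bit strings whose values are at least $\delta$ apart, with $K$ and $\delta$ regarded as constants. The player reads $B$ bits per round before acting, and the adversary may react to the queries. Writing
$$D=\max\{0,\ NK/2+3K/2-1-B\},$$
their main theorem gives regret $(N\ln N)/\delta$ if $D=0$, and $\sqrt{8DT\ln N/(NK)}$ if $D>0$ and $T$ is large.

Later work obtained small regret from few queries when the losses cannot depend on the player's current random choices. Bhaskara et al. [2] achieved $O(\ln N)$ by comparing two random actions per round. Falck and Orton [8] studied a player who pays the smallest loss in a chosen set of actions. Russo et al. [11] and Di Gregorio et al. [7] allowed queries in only some of the rounds. These guarantees do not apply to an adversary who sees the queries, and to our knowledge the theorem of [6] is still the best upper bound in that setting.

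We improve that theorem and prove matching lower bounds. For $K\ge2$, let
$$h=\lfloor K/2\rfloor,\qquad \chi=K-2h\in\{0,1\},\qquad B_0=Nh,\qquad B_*=B_0+K+\chi .$$
With $y_+=\max\{y,0\}$, define
$$
F=\begin{cases}\Big(1-\dfrac B{B_0}\Big)\sqrt{T\ln\dfrac{eB_0}{B+1}}&\text{if }B<B_0,\\[2mm] 0&\text{otherwise,}\end{cases}
\qquad
G=\chi\cdot\min\Big\{T^{1/4},\ \frac{N}{1+(B-B_0)_+}\Big\}.
$$
We show that the optimal regret is
$$\Theta\big(\min\{T,\ 1+F+G\}\big),\tag{1.1}$$
with constants depending only on $K$ and $\delta$. The upper bound holds for every $B$ outside the window $B_0\le B<B_*$. Inside it, our bound has an extra term $O(\sqrt T/N)$. The lower bound holds for every $B<(N-1)K$, provided that all $2^K$ strings are possible losses. Some instances of the upper bound are listed below.

| $K$ | Budget | Bound of [6] | Our bound |
|---|---|---|---|
| $\ge2$ | a fixed fraction in $(0,1)$ of $B_0$ | $O(\sqrt{T\ln N})$ | $O(\sqrt T)$ |
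| even | $B_0-1$ | $O(\sqrt{(T\ln N)/N})$ | $O(1+\sqrt T/N)$ |
| even | at least $B_0+3K/2-1$ | $O(N\ln N)$ | $O(1)$ |
| odd, $\ge3$ | $B_*$ | $O(\sqrt{T\ln N})$ | $O(\min\{T^{1/4},N\})$ |

For $K=1$ and $1\le B\le N$ we obtain $O(N/B)$, where [6] had $N\ln N$ for one query.

The introduction of [6] describes its lower bounds as saying that a budget well below $NK/2$ saves only a constant factor, and that a budget just below its threshold saves only a factor $\sqrt N$. Read literally for growing $N$, both descriptions are contradicted by our upper bounds. The short Theorem 3.1 already contradicts the first. The formal lower bound statements of [6] were not available to us, and we do not use them.

Our algorithm has two levels. The outer level runs the weighted average algorithm on modified losses, in which the $q$ leading actions are all charged the same amount. The leaders then stay within one unit of each other, which replaces $\ln N$ by $\ln(N/q)$. The inner level uses the queries to justify this common charge.

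Several ingredients come from earlier work. From [6] we take the one-sided bit tests, the rule of examining heavy actions first, and the idea of paying for second-order terms by moving probability. Regret bounds against a set of good actions go back to Freund and Schapire [9]; see also [4]. The common charge resembles the treatment of sleeping experts [5, 10]. The inner potential is that of the implicitly normalized forecaster of Audibert and Bubeck [1].

Three questions remain open. We locate the threshold for regret independent of $T$ only to within $K+1$ bits. We do not determine the optimal dependence on $K$ and $\delta$. Finally, for $K=1$ our bounds match only when $T\ge(N/B)^2$.

Section 2 fixes the model and states two basic lemmas. Section 3 introduces the outer level through a player who reads whole losses. Sections 4 and 5 present and analyze the full algorithm, and Section 6 proves the lower bounds.

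## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$, and let $\#_1(x)$ count the ones in a string $x$. Throughout, $N\ge2$ and $T\ge1$.

Losses come from a known subset of $[0,1]$ whose elements are at least $\delta\in(0,1]$ apart. Each has its own $K$-bit string, and smaller losses have smaller strings in the binary order. We call the encoding *complete* if all $2^K$ strings are used.

In round $t$, an algorithm $\mathcal A$ adaptively queries at most $B$ bits of the loss vector $\ell^t$. The adversary may choose each answer after seeing the query. It then fixes the remaining bits without seeing the action, which $\mathcal A$ draws from a distribution $\hat p^t$. Finally, all of $\ell^t$ is revealed. The regret is
$$R^T_{\mathcal A}=\sum_{t=1}^T\hat p^t\cdot\ell^t-\min_{i}L_i^T,\qquad\text{where } L_i^t=\sum_{\tau\le t}\ell_i^\tau .$$
The algorithm knows all the parameters. Our algorithms query deterministically, and their bounds hold for every sequence of loss vectors. Constants in $O$, $\Omega$ and $\Theta$ depend only on $K$ and $\delta$.

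Given vectors $c^t\in[0,1]^N$ with sums $C_i^t=\sum_{\tau\le t}c_i^\tau$, the weighted average algorithm with rate $\eta$ uses
$$p_i^t=\frac{\exp(-\eta C_i^{t-1})}{\sum_j\exp(-\eta C_j^{t-1})}.\tag{2.1}$$

We need two facts of a standard kind, both proved in Appendix A. The first is the subset form of Lemma 2.1 of [6].

**Lemma 2.1.** *For $0<\eta\le1$, any $z^1,\dots,z^T\in[0,1]$, and any nonempty $J\subseteq[N]$,*
$$\sum_tp^t\cdot c^t\le\max_{i\in J}C_i^T+\frac{\ln(N/|J|)}{\eta}+\eta\sum_t\ \sum_{i:\,c_i^t\ne z^t}p_i^t .$$

**Lemma 2.2.** *Let $Z_0=0,Z_1,\dots,Z_T$ be a martingale with increments in $[-1,1]$, and let $V$ be the sum of their conditional variances. For every $H\ge1$,*
$$\mathbb E|Z_T|\ge\frac{\mathbb E\min\{V,H\}}{3\sqrt H}.$$

## 3 A Special Case

We begin with a player who reads entire losses. For $q\in[N]$, let
$$\Gamma(q)=2\sqrt{T\Big(1-\frac qN\Big)\ln\frac Nq}.$$

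**Theorem 3.1.** *Let $q\in[N]$. If $qK\le B$ or $q=1$, there is an algorithm $\mathcal A_1$ with regret at most $1+\Gamma(q)$.*

The idea is to stop any action from pulling ahead of the others. Let $Q^t$ be a set of $q$ actions with the smallest values of $C_i^{t-1}$. We call $c^1,\dots,c^T\in[0,1]^N$ *$q$-pooled* if, in each round $t$, all the entries $c_i^t$ with $i\in Q^t$ equal a single number $z^t$.

**Lemma 3.1.** *There is a rate $\eta$, depending only on $N,q,T$, such that every $q$-pooled sequence satisfies*
$$\sum_tp^t\cdot c^t\le\min_iC_i^T+1+\Gamma(q).$$

*Proof.* Let $b^t$ be the $q$-th smallest entry of $C^t$. We show by induction that $C_i^t\ge b^t-1$ for all $i$. This is clear for $t=0$. In round $t$, the actions in $Q^t$ show that $b^t\le b^{t-1}+z^t$. If $i\in Q^t$, then $C_i^t\ge b^{t-1}-1+z^t\ge b^t-1$. If $i\notin Q^t$, then $C_i^t\ge b^{t-1}\ge b^t-1$.

Put $\alpha=1-q/N$. Since $Q^t$ holds the $q$ largest probabilities, the mass outside it is at most $\alpha$. Apply Lemma 2.1 to the $q$ actions with the smallest $C_i^T$. This gives
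$$\sum_tp^t\cdot c^t\le\min_iC_i^T+1+\frac{\ln(N/q)}\eta+\eta\alpha T.$$
If $q=N$, take $\eta=1$. Otherwise take $\eta=\sqrt{\ln(N/q)/(\alpha T)}$, provided that this is at most $1$.

In the remaining case, $\ln(N/q)>\alpha T$, and the lemma is trivial because $1+\Gamma(q)\ge T$. Indeed, if $\alpha\ge1/2$ then $\Gamma(q)\ge2\alpha T\ge T$. If $\alpha<1/2$ then $\ln(N/q)<2\alpha$, so $T=1$. $\square$

*Proof of Theorem 3.1.* In round $t$, $\mathcal A_1$ reads the losses of $Q^t$ and moves all the probability that $p^t$ gives to $Q^t$ onto its best member. For $q=1$ this needs no query. It then sets $c_i^t=\min_{j\in Q^t}\ell_j^t$ for $i\in Q^t$, and $c_i^t=\ell_i^t$ otherwise. Its loss is exactly $p^t\cdot c^t$, the sequence is $q$-pooled, and $C_i^T\le L_i^T$ for all $i$. Lemma 3.1 finishes the proof. $\square$

## 4 Main Result

The algorithm $\mathcal A_1$ spends $K$ queries on each pooled action. We now reduce this to $h=\lfloor K/2\rfloor$.

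**Theorem 4.1.** *Let $K\ge2$, and let $q,r$ be integers with*
$$2\le q\le N,\qquad1\le r\le\lceil q/6\rceil,\qquad qh+K+\chi r\le B.\tag{4.1}$$
*For every $T$, there is an algorithm $\mathcal A_2$ with*
$$R^T_{\mathcal A_2}\le1+2\sqrt{T\Big(1-\frac qN\Big)\ln\frac Nq}+\frac{10N}{\delta r}.$$
*For $K=1$ and $B\ge1$, the same bound holds with $q=N$ and $r=\min\{B,N\}$.*

To compare this with [6], take $r=1$ and the largest admissible $q$. If $q<N$, then
$$B\le(q+1)h+K+\chi-1\le(q+1)K/2+K-1,$$
which gives $1-q/N\le2D/(NK)$. Hence our square-root term is at most the bound of [6] with $\ln N$ replaced by $\ln(N/q)$. The latter is about $1/N$ when $q=N-1$.

The parameter $r$ explains the role of parity. For even $K$ it costs no queries, so a budget of $NK/2+K$ already gives regret at most $1+60/\delta$. For odd $K$ it competes with $q$ for the budget, and balancing the two produces the rate $T^{1/4}$.

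**Corollary 4.1.** *Let $K\ge2$. If $B<B_0$ or $B\ge B_*$, regret $O(\min\{T,1+F+G\})$ is achievable. If $B_0\le B<B_*$, regret $O(1+G+\sqrt T/N)$ is achievable.*

### 4.1 The Algorithm $\mathcal A_2$

As in Section 3, $\mathcal A_2$ builds a $q$-pooled sequence and computes $p^t$ and $Q^t$ from it, using the rate of Lemma 3.1. Let
$$\lambda=\frac{5N}{\delta r},\qquad\kappa=\frac{\lambda^2}N.$$
The *slack* of action $i$ after round $t$ is $d_i^t=\lambda+L_i^t-C_i^t$. We will show that slacks stay positive.

Fix a round $t$. Write $d_i=d_i^{t-1}$ and drop the other superscripts. Rename the actions so that $Q=[q]$ and $d_1\le\dots\le d_q$, and let $P=\sum_{i\in Q}p_i$.

While querying, $\mathcal A_2$ keeps an *anchor* $a$, an action whose string $x$ it has read in full. It uses the two tests of [6].

- The *lower test* of action $i$ reads the positions where $x$ has a one, and passes if all answers are one. Then $\ell_i\ge\ell_a$.
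- The *upper test* reads the positions where $x$ has a zero, and passes if all answers are zero. Then $\ell_i\le\ell_a$.

When a test fails, $\mathcal A_2$ reads the rest of $\ell_i$, which necessarily differs from $\ell_a$.

**Step 1 (queries).** For $K\ge2$, do the following.

(a) Read $\ell_1$ and set $a=1$. For $i=2,\dots,r$, apply the lower test to $i$. If it fails and $\ell_i<\ell_a$, set $a=i$.

(b) For $i=r+1,\dots,q$, as long as at least $K$ queries remain, apply the lower test to $i$ if $\#_1(x)\le h$, and the upper test otherwise. If the test fails and $\ell_i<\ell_a$, set $a=i$ and *abort* the queries.

Next, partition $Q$ into sets $I_>,I_\ge,I_\le,I_?$. After an abort, let $I_>=[r]$, $I_\ge=\{a\}$ and $I_\le=\emptyset$. Otherwise:

- $I_\ge$ consists of the final anchor and the actions that passed a lower test against it;
- $I_\le$ consists of the actions that passed an upper test;
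- $I_>$ consists of all other examined actions.

In both cases, $I_?$ is the rest of $Q$.

For $K=1$, read the first $r$ losses instead. If one of them has bit $0$, make it the anchor and let $I_\ge=Q$. Otherwise let $a=1$, $I_\ge=[r]$ and $I_\le=Q\setminus[r]$. The other sets are empty.

**Step 2 (action).** Let $\mu=\ell_a$. Find the unique $s>-d_1$ with $\sum_{i\in Q}\kappa/(d_i+s)^2=P$, and put
$$u_i=d_i+s,\qquad\pi_i=\frac\kappa{u_i^2}\quad(i\in Q),\qquad\theta_i=\frac{\pi_i}{u_i-1}\quad(r<i\le q).$$
Play the distribution $\hat p$ that equals $p_i$ outside $Q$, equals $\pi_i$ on $I_?$, equals $\pi_i+\theta_i$ on $I_\le$, and gives all remaining probability to $a$.

**Step 3 (update).** Let $z$ be the point of $[0,1]$ closest to $\mu-s$. Set $c_i=z$ for $i\in Q$, and $c_i=\ell_i$ otherwise.

### 4.2 Proof of Theorem 4.1

For a positive vector $w$ indexed by $Q$, let $\psi(w)=\kappa\sum_{i\in Q}1/w_i$. A scalar added to a vector is added to every entry. The key step is the following lemma, proved in Section 5.

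**Lemma 4.1.** *Suppose that all slacks are positive at the start of a round. Then $\mathcal A_2$ makes at most $B$ queries, and $\hat p$ is a well-defined distribution. Moreover, $u+\ell-\mu$ is positive on $Q$, and*
$$\sum_{i\in Q}\hat p_i(\ell_i-\mu)\le\psi(u)-\psi(u+\ell-\mu).$$

We deduce that the new slacks $d+\ell-z$ on $Q$ are positive, and that
$$\sum_{i\in Q}\hat p_i(\ell_i-z)\le\psi(d)-\psi(d+\ell-z).\tag{4.2}$$
Let $d'=u+z-\mu$, so that $d'+\ell-z=u+\ell-\mu>0$. There are three cases.

- If $\mu-s\in[0,1]$, then $d'=d$.
- If $\mu-s<0$, then $z=0$, $d'>d$ and $\ell-z\ge0$.
- If $\mu-s>1$, then $z=1$, $u\le d'<d$ and $\ell-z\le0$.

In each case, both $d'$ and $d+\ell-z$ are positive. Since $\psi$ is convex with gradient $-\pi$ at $u$, we have $P(\mu-z)\le\psi(d')-\psi(u)$. Adding this to Lemma 4.1 and using $\sum_{i\in Q}\hat p_i=P$ gives (4.2) with $d'$ in place of $d$.

On $w>\max\{0,-y\}$, the function $1/w-1/(w+y)$ is nonincreasing in $w$ when $y\ge0$, and nondecreasing when $y\le0$. So in all three cases, replacing $d'$ by $d$ cannot decrease the right side. This proves (4.2).

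Slacks outside $Q$ do not change, so all slacks stay positive by induction. Let $\Psi^t=\kappa\sum_{i\in[N]}1/d_i^t$. Then (4.2) says that
$$\hat p^t\cdot\ell^t\le p^t\cdot c^t+\Psi^{t-1}-\Psi^t.$$
We have $\Psi^0=\kappa N/\lambda=\lambda$ and $\Psi^T>0$. Positivity of the slacks also gives $C_i^T\le L_i^T+\lambda$. Summing over $t$ and applying Lemma 3.1, we obtain
$$R^T_{\mathcal A_2}\le1+\Gamma(q)+2\lambda,$$
which is the stated bound. $\square$

### 4.3 Proof of Corollary 4.1

The regret never exceeds $T$. If $B\le3B_0/4$, use Theorem 3.1 with $q=\max\{1,\lfloor B/K\rfloor\}\ge(B+1)/(2K)$. Since $K\le3h$, we have $N/q\le6B_0/(B+1)$, and so $\Gamma(q)=O(F)$.

For $B>3B_0/4$, it suffices to achieve regret
$$O\big(1+G+(B_*-B)_+\sqrt T/N\big).\tag{4.3}$$
The last term vanishes for $B\ge B_*$ and is $O(\sqrt T/N)$ in the window. For $B<B_0$ it is $O(F)$, because $B_*-B\le(K+2)(B_0-B)$.

If $N<30$, then (4.3) follows from Theorem 4.1 with $q=N$ and $r=1$ when $B\ge B_*$, and from Theorem 3.1 with $q=1$ otherwise.

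Now let $N\ge30$. For any $1\le r\le\lceil N/12\rceil$, put $q=\min\{N,\lfloor(B-K-\chi r)/h\rfloor\}$. Then $q\ge2N/3-5\ge N/2$, so (4.1) holds. Using $\ln(N/q)\le(N-q)/q$, we get
$$\Gamma(q)\le3(N-q)\sqrt T/N,\qquad N-q\le(B_0+K+\chi r-B)_+ .$$
For even $K$, the choice $r=\lceil N/12\rceil$ gives (4.3).

For odd $K$, let $S=\max\{1,B-B_0-K\}$ and $G'=\min\{T^{1/4},N/S\}$. Note that $G'\le(K+2)G$. Choose
$$r=\min\big\{\lceil N/12\rceil,\ \max\{S,\lceil NT^{-1/4}\rceil\}\big\}.$$
Then $N/r\le12+G'$ and $N-q\le(B_*-B)_++(r-S)_+$. If $r>S$, then $S\le r-1<NT^{-1/4}$, and therefore $(r-S)\sqrt T/N\le T^{1/4}=G'$. This proves (4.3). $\square$

## 5 Proof of Lemma 4.1

We use the following description of the queries, proved in Subsection 5.1.

**Claim 5.1.** *Step 1 makes at most $B$ queries. We have $\ell_i\ge\mu+\delta$ on $I_>$, $\ell_i\ge\mu$ on $I_\ge$, and $\ell_i\le\mu$ on $I_\le$. Also $a\in I_\ge$ and $[r]\subseteq I_>\cup I_\ge$. Finally, at least one of the following holds:*

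*(i) $[r]\subseteq I_>$;*

*(ii) $|I_?|\le3|I_>|$, and every member of $I_>$ precedes every member of $I_?$.*

By the Cauchy–Schwarz inequality,
$$\sum_{i\in Q}\frac1{u_i}\le\sqrt{\frac{qP}\kappa}\le\frac N\lambda=\frac{\delta r}5.$$
The $u_i$ are nondecreasing, so $u_j\ge5/\delta\ge5$ for $j\ge r$. Hence $0<\theta_j\le5\pi_j/(4u_j)$ for $j>r$, which gives
$$\theta_j\le\frac{\delta\pi_j}4\quad(j>r),\qquad\sum_{j>r}\theta_j\le\frac{\delta r\pi_r}4.\tag{5.1}$$
The anchor therefore receives probability at least $\sum_{i\le r}\pi_i-\sum_{j>r}\theta_j\ge0$, so $\hat p$ is a distribution.

Put $y_i=\ell_i-\mu\in[-1,1]$. We have $u_i+y_i>0$, since $y_i\ge0$ for $i\le r$ and $u_i\ge5$ for $i>r$. Define the increasing functions
$$g_i(y)=\frac\kappa{u_i}-\frac\kappa{u_i+y}=\frac{\kappa y}{u_i(u_i+y)}=\pi_iy-\frac{\pi_iy^2}{u_i+y}.$$
It remains to show that $\sum_{i\in Q}\big(g_i(y_i)-\hat p_iy_i\big)\ge0$.

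For $i>r$, we have $g_i(y_i)\ge\pi_iy_i-\theta_i|y_i|$. So the summand is at least $0$ on $I_\le$, and at least $-\theta_i$ on $I_?$. On $I_\ge\cup I_>$ we have $\hat p_iy_i=0$. So the summand is at least $0$ on $I_\ge$, and at least $g_i(\delta)$ on $I_>$. Thus it suffices to prove
$$\sum_{i\in I_>}g_i(\delta)\ge\sum_{j\in I_?}\theta_j.\tag{5.2}$$

Whenever $i\le j$ and $j\ge r$,
$$g_i(\delta)\ge g_j(\delta)=\frac{\delta\pi_j}{1+\delta/u_j}\ge\frac{3\delta\pi_j}4.$$
In case (i), the left side of (5.2) is at least $3\delta r\pi_r/4$, and the second part of (5.1) applies. In case (ii), the first part of (5.1) gives $g_i(\delta)\ge3\theta_j$ for all $i\in I_>$ and $j\in I_?$. Then (5.2) follows from $|I_?|\le3|I_>|$. $\square$

### 5.1 Proof of Claim 5.1

For $K=1$ the claim is immediate, since $I_?=\emptyset$. Let $K\ge2$. By (4.1), $B\ge(q-2)h+2K\ge(q+4)K/3$. Since $r\le(q+5)/6$, we get
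$$\lfloor B/K\rfloor\ge(q+2)/3\ge2r-1.\tag{5.3}$$
Examining an action takes at most $K$ queries. So Step 1(a) stays within the budget, and Step 1(b) does so by design.

At the end of Step 1(a), the anchor has the smallest loss in $[r]$. Each change of anchor lowers the anchor's loss by at least $\delta$. These facts prove the claim, with (i), in case of an abort.

Suppose that there is no abort, so that $a\le r$. An action preceding $a$ has loss at least that of an earlier anchor, hence at least $\mu+\delta$. An action after $a$ that failed its test also has loss at least $\mu+\delta$. The asserted relations follow.

The examined actions form a prefix $[n]$ with $n\ge r$, and $I_?=\{n+1,\dots,q\}$. To prove (ii), we may assume $n<q$. Then more than $B-K$ queries were made. Hence $n\ge\lfloor B/K\rfloor\ge2r-1$, by (5.3).

Let $w=\#_1(x)$ for the final anchor. We assign a price to each action in $[n]$. If $w\le h$, every price is $h$. If $w>h$, action $1$ has price $h$, actions $2,\dots,r$ have price $w$, and later actions have price $K-w\le h$. Pair the actions $2,\dots,r$ with $r+1,\dots,2r-1$. Each pair has total price at most $K=2h+\chi$, so the prices sum to at most $nh+\chi(r-1)$.

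An action that passed a test against the final anchor costs at most its price. The anchor has price at least $h$, so its cost exceeds its price by at most $h+\chi$. Every other examined action lies in $I_>$ and costs at most $K$. Therefore
$$qh+\chi r\le B-K<nh+\chi(r-1)+(h+\chi)+K|I_>|.$$
This gives $(q-n-1)h<K|I_>|\le3h|I_>|$, and so $q-n\le3|I_>|$. $\square$

## 6 Regret Lower Bounds

We now show that each term in (1.1) is necessary.

**Theorem 6.1.** *Suppose that the encoding is complete and $B<(N-1)K$. For every algorithm, even one with randomized queries, some adversary forces expected regret*
$$\Omega\big(\min\{T,1+F+G\}\big)\ \text{ if }K\ge2,\qquad\Omega\big(\min\{\sqrt T,N/(B+1)\}\big)\ \text{ if }K=1.$$

Together with Corollary 4.1, this proves (1.1). For $K=1$, Theorems 4.1 and 6.1 give $\Theta(N/B)$ when $1\le B\le N-2$ and $T\ge(N/B)^2$.

We prove the bounds $\Omega(1)$, $\Omega(\min\{T,F\})$ and $\Omega(G)$ separately. Our adversaries are randomized and do not depend on the algorithm's coins except through its queries, so we may fix those coins. An adversary *stops* by giving all actions the same loss in every later round, which leaves the regret unchanged.

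### 6.1 The Constant Term

In the first round, answer every query with $1$. At least two actions $i,j$ have an unread bit. Setting one such bit to $0$ lowers the respective loss from that of $1^K$ by amounts $b_i,b_j\ge\delta$.

Lower only $i$ with probability $b_j/(b_i+b_j)$, and only $j$ otherwise. Set all other bits to $1$, and then stop. Every action has expected decrease at most $b=b_ib_j/(b_i+b_j)$, while the best action has expected decrease $2b$. The expected regret is at least $b\ge\delta/2$.

### 6.2 Fair and Tilted Rounds

Fix a string $x$ with $h$ zeros and $K-h$ ones, and let $v$ be its loss. From now on, the adversary answers every query according to $x$. Call an action *open* in a round if fewer than $h$ of its bits were read, and *closed* if more than $h$ were read. The adversary completes the vector in one of two ways, independently across actions.

**Fair round.** An open action has an unread zero and an unread one. Flipping one of them gives a loss $v+b$ or $v-b'$, with $b,b'\ge\delta$. Choose between these two losses so that the mean is $v$. The variance is then $bb'\ge\delta^2$. All other actions get loss $v$.

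**Tilted round** (for odd $K$). An action that is not closed has an unread one, and flipping it gives a loss $v-b$ with $b\ge\delta$. Flip it with probability $\delta/(2b)$. The mean is $v-\delta/2$, and the variance is $b\delta/2-\delta^2/4\ge\delta^2/4$. Closed actions get loss $v$.

The queries of a round are determined by the past. Let $m_i^t$ be the mean of $\ell_i^t$ given the past, and define
$$M_i^t=\sum_{\tau\le t}(m_i^\tau-\ell_i^\tau),\qquad\Delta_i=\sum_{t\le T}\big(m_i^t-\min_km_k^t\big)\ge0.$$
The algorithm's conditional expected loss in round $t$ is at least $\min_km_k^t$. Hence
$$\mathbb ER_{\mathcal A}^T\ge\mathbb E\max_i(M_i^T-\Delta_i).\tag{6.1}$$

Choose a uniformly random pair $i\ne j$, independently of the game. The martingale $M_i^t-M_j^t$ has increments in $[-1,1]$, because all random entries in a round have the same mean. Let $V$ be the sum of its conditional variances. Each round contributes to $V$ the sum of the variances of the two losses, and this contribution is at most $1$.

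Since $\mathbb E\max\{M_i^T,M_j^T\}=\frac12\mathbb E|M_i^T-M_j^T|$, inequality (6.1) and Lemma 2.2 give, for every $H\ge1$,
$$\mathbb ER_{\mathcal A}^T\ge\frac{\mathbb E\min\{V,H\}}{6\sqrt H}-2\,\mathbb E\Delta_i.\tag{6.2}$$

### 6.3 The Term $F$

Let $K\ge2$ and $B<B_0$. We use only fair rounds, so every $\Delta_i$ is zero. In each round, at least a fraction $\alpha=1-B/B_0$ of the actions are open. Playing $T$ fair rounds gives $\mathbb EV\ge2\alpha\delta^2T$. By (6.2) with $H=T$,
$$\mathbb ER_{\mathcal A}^T\ge\alpha\delta^2\sqrt T/3.$$

Let $\Lambda=\ln\frac N{2(B+1)}$, so that the logarithm in $F$ equals $\Lambda+\ln(2eh)$. If $\Lambda\le1$, the last bound is already $\Omega(F)$. Otherwise, set
$$\eta=\min\{1,\sqrt{\Lambda/T}\},\qquad\Phi^t=\frac1\eta\ln\Big(\frac1N\sum_ie^{\eta M_i^t}\Big),\qquad w_i^t=\frac{e^{\eta M_i^t}}{\sum_ke^{\eta M_k^t}}.$$
Let $\tau$ be the first $t$ with $\max_iw_i^t>1/(2(B+1))$, or $T$ if there is none. The adversary now stops after round $\tau$.

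Consider a round $t\le\tau$, and write $w=w^{t-1}$ and $\xi_i=v-\ell_i^t$. The second derivative of $\ln\sum_iw_ie^{y\xi_i}$ in $y$ is the variance of $\xi$ under the probabilities proportional to $w_ie^{y\xi_i}$. For $y\in[0,1]$, these probabilities are at least $w_i/e$. Taylor's theorem gives
$$\Phi^t-\Phi^{t-1}\ge w\cdot\xi+\frac\eta{2e}\operatorname{Var}_w(\xi).$$

Given the past, the $\xi_i$ are independent with mean zero. At most $B$ actions are not open, so the open ones have total weight at least $1/2$. Also, every $w_i\le1/2$. Conditionally on the past, we therefore have
$$\mathbb E\operatorname{Var}_w(\xi)=\sum_iw_i(1-w_i)\,\mathbb E\xi_i^2\ge\delta^2/4.$$
It follows that $\mathbb E\Phi^\tau\ge\eta\delta^2\,\mathbb E\tau/22$.

Finally, $\max_iM_i^\tau=\Phi^\tau+\eta^{-1}\ln(N\max_iw_i^\tau)$. The last term is nonnegative, and it is at least $\Lambda/\eta$ when $\tau<T$. By (6.1),
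$$\mathbb ER_{\mathcal A}^T\ge\mathbb E\Big[\frac{\eta\delta^2\tau}{22}+\frac\Lambda\eta\mathbf 1_{\tau<T}\Big]\ge\min\Big\{\frac{\eta\delta^2T}{22},\frac\Lambda\eta\Big\}\ge\frac{\delta^2}{22}\min\{T,\sqrt{T\Lambda}\}.$$
This is $\Omega(\min\{T,F\})$.

### 6.4 The Term $G$

Let $K\ge3$ be odd, and put $H=\lfloor\delta G/192\rfloor^2\le T$. If $H=0$, then $G=O(1)$ and Subsection 6.1 suffices. So assume $H\ge1$, which implies $G\ge192$.

The adversary plays a fair round if at least $2N/G$ actions are closed, and a tilted round otherwise. It stops after $H$ tilted rounds.

If a round has $k$ closed actions and $f$ open ones, then $k(h+1)+(N-k-f)h\le B$. Hence
$$k\le fh+B-B_0\le fh+N/G.$$
So in a fair round, at least a fraction $1/(hG)$ of the actions are open. In a tilted round, at least half of the actions are not closed. Averaged over the pair $(i,j)$, a fair round therefore contributes at least $2\delta^2/(hG)$ to $V$, and a tilted round at least $\delta^2/4$.

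Let $n_1$ and $n_2$ count the fair and tilted rounds. Either $n_2=H$ or $n_1+n_2=T$, so $n_1/T+n_2/H\ge1$. This leaves two cases.

- Suppose $\mathbb En_2\ge H/2$. The tilted rounds contribute at most $H$ to $V$, so $\mathbb E\min\{V,H\}\ge\delta^2H/8$. The first term of (6.2) is at least $\delta^2\sqrt H/48$.
- Suppose $\mathbb En_1\ge T/2$. Use (6.2) with $T$ in place of $H$. Its first term is at least
$$\frac{\delta^2\sqrt T}{6hG}\ge\frac{\delta^2G}{6h}\ge\frac{\delta^2\sqrt H}6,$$
because $G\le T^{1/4}$ and $\delta\le1/(2^K-1)\le1/h$.

Only closed actions in tilted rounds contribute to $\Delta_i$, by $\delta/2$ each time. Thus
$$2\,\mathbb E\Delta_i\le2\delta H/G\le\delta^2\sqrt H/96.$$
In both cases, $\mathbb ER_{\mathcal A}^T\ge\delta^2\sqrt H/96=\Omega(G)$.

For $K=1$, use the same argument with $\min\{\sqrt T,N/(B+1)\}$ in place of $G$. We still have $H\le T$. At most $B<2N/G$ actions are closed, so the first $H$ rounds are all tilted and the first case applies. This completes the proof of Theorem 6.1. $\square$

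## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $W^t=\sum_i\exp(-\eta C_i^t)$. We use $e^{-y}\le1-y+y^2$ for $|y|\le1$, and $\ln(1+y)\le y$. These give
$$\ln\frac{W^t}{W^{t-1}}=-\eta z^t+\ln\sum_ip_i^te^{-\eta(c_i^t-z^t)}\le-\eta\,p^t\cdot c^t+\eta^2\sum_{i:\,c_i^t\ne z^t}p_i^t.$$
Sum over $t$, and use $W^0=N$ and $W^T\ge|J|\exp(-\eta\max_{i\in J}C_i^T)$. $\square$

*Proof of Lemma 2.2.* Let $\tau$ be the first $t$ with $|Z_t|\ge\sqrt H$, or $T$ if there is none. Let $V_\tau$ be the sum of the conditional variances through time $\tau$. Since $|Z_\tau|\le\sqrt H+1\le2\sqrt H$,
$$\mathbb EV_\tau=\mathbb EZ_\tau^2\le2\sqrt H\,\mathbb E|Z_\tau|.$$
Markov's inequality gives $H\Pr[\tau<T]\le\sqrt H\,\mathbb E|Z_\tau|$. As $\min\{V,H\}\le V_\tau+H\mathbf 1_{\tau<T}$, we get $\mathbb E\min\{V,H\}\le3\sqrt H\,\mathbb E|Z_\tau|$. Finally, $\mathbb E|Z_\tau|\le\mathbb E|Z_T|$, because $|Z_t|$ is a submartingale. $\square$
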